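# Minimizing a Convex Function with a Tridiagonal or Tree-Structured Hessian in Polylogarithmically Many Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function of $n$ variables with a known Hessian sparsity pattern, when only the gradient of the whole function can be evaluated. Suppose that the function is 1-Lipschitz in each variable near the cube $[-1,1]^n$, and that every biconnected component of the graph of the pattern has at most $b$ vertices. We give a deterministic subspace correction method that finds an $\varepsilon$-minimizer on the cube with $b\,(\log(n/\varepsilon))^{O(1)}$ exact gradient evaluations. For tridiagonal, arrow and all other acyclic patterns $b=2$, and a variant of the method needs only $n(\log(n/\varepsilon))^{O(1)}$ further real arithmetic operations. The bound involves no condition number and also holds for nonsmooth functions of the same additive structure, for which the factor $b$ is necessary. The powers of the logarithm are large, so the result is theoretical.

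**Key Words.** convex optimization, sparsity, Hessian, gradient evaluations, oracle complexity.

**AMS(MOS) subject classification.** 65K05, 90C25, 90C60

## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is convex and its Hessian $H(x)$ has a known sparsity pattern. A subroutine returns the vector $g(x)=\nabla f(x)$, and nothing else about $f$ can be evaluated. We ask how many calls are needed.

Near a solution, sparsity is known to save many evaluations. Curtis, Powell and Reid [3], Powell and Toint [12], and Coleman and Moré [2] showed how to estimate a sparse derivative from $p$ differences, where $p$ is the number of groups in a suitable partition of the columns. Li [9] corrected one group per iteration and obtained, with two gradients per iteration, an r-order at least equal to the positive root of $t^p-t^{p-1}-1=0$. That result needs a good starting point and a Lipschitz continuous Hessian that is nonsingular at the solution. It does not say whether sparsity reduces the cost of the whole minimization.

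The global bounds that we know for this subroutine, without a modulus of continuity for the Hessian, ignore sparsity. Cutting plane methods use $O(n\log(1/\varepsilon))$ evaluations to reach relative accuracy $\varepsilon$ [10]. Accelerated gradient methods use $O(\sqrt\kappa\log(1/\varepsilon))$, where $\kappa$ is the condition number [11].

More is known when $f$ is supplied as a sum of convex functions of few variables, each with its own subroutine. The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [4]. They use $O(m\log(m/\varepsilon))$ successive calls to individual terms, where $m$ is the total number of arguments of the terms. The gradient of $f$ does not provide such access. A convex function with a tridiagonal Hessian is a sum of convex terms $\varphi_i(x_i,x_{i+1})$, but gradient differences determine these terms only up to functions of one variable, and a wrong choice destroys their convexity.

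We treat the following structures. Throughout, $n\ge2$ and $X=[-1,1]^n$.

DEFINITION 1.1. *Let $\mathcal B$ be a family of subsets of $\{1,\dots,n\}$, called blocks, each having at least $2$ and at most $b$ elements. Join each block to the variables that it contains. We call $\mathcal B$ a block tree if the resulting bipartite graph $T$, on all the blocks and variables, is a tree. A function $f$ is admissible for $\mathcal B$ if, on some open cube containing $X$, it is convex, is 1-Lipschitz in each variable, and has the form*

$$f(x)=\sum_{B\in\mathcal B}f_B(x_B) \tag{1.2}$$

*with continuous functions $f_B$.*

The $f_B$ are unknown and need not be convex. If $f$ is not differentiable, $g(x)$ may be any subgradient. Counting the edges of $T$ gives $|\mathcal B|<n$ and $\sum_B|B|<2n$.

For a $C^2$ function, (1.2) is a condition on the Hessian. Join $i$ and $j$ when $H_{ij}$ is a structural nonzero, add bridges until the graph is connected, and take the biconnected components as blocks. If a variable $t$ separates two sets of variables $x$ and $y$, then $f(x,t,y)=f(x,t,0)+f(0,t,y)-f(0,t,0)$. Induction gives (1.2). For example, the tridiagonal and arrow patterns

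$$\begin{bmatrix}\times&\times&0&0&0\\ \times&\times&\times&0&0\\0&\times&\times&\times&0\\0&0&\times&\times&\times\\0&0&0&\times&\times\end{bmatrix},\qquad
\begin{bmatrix}\times&\times&\times&\times&\times\\ \times&\times&0&0&0\\ \times&0&\times&0&0\\ \times&0&0&\times&0\\ \times&0&0&0&\times\end{bmatrix}$$

both have $b=2$. The two tadpole patterns of [9] have $b=5$ and $b=6$.

We prove that every admissible function can be minimized over $X$ to within $\varepsilon$ with

$$O\big(b\,\log^{19}n\,\log^{9}(n/\varepsilon)\big) \tag{1.3}$$

gradient evaluations. Thus, up to logarithms, the dimension in the cutting plane bound is replaced by the size of the largest block. For smooth, strongly convex problems (1.1) with a tridiagonal Hessian, the cost is polylogarithmic in both $n$ and $\kappa$.

The method divides the blocks recursively, as in nested dissection [5], into clusters with at most two boundary variables, as in top trees [1]. For each cluster it tabulates approximate minimizers whose boundary values lie on a geometric grid. Grid approximation is a standard tool for separable convex problems [8]. Here a grid alone is insufficient, because the two boundary values may be tied together by a narrow valley that misses the grid.

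To overcome this, we compare the method with a mixture of the unknown solution and the current approximation. Either their boundary values are sufficiently independent that the mixture can be rounded to the grid, or the current approximation reveals the direction of the valley. In both cases the rounding stays inside the set of mixtures, so its cost is controlled by convexity alone.

Section 2 describes the method and counts its evaluations. Section 3 proves global convergence. Section 4 treats patterns with a few additional coupling variables.

## 2. The subspace correction method and its properties

We begin with a decomposition that is used only in the analysis and is never computed. Convex decompositions were studied by Griewank and Toint [6], who shift quadratic terms between the summands. We shift general functions of one variable in the same way.

LEMMA 2.1. *An admissible function can be written on $X$ as $f=\sum_B\varphi_B(x_B)$, where each $\varphi_B$ is convex and 5-Lipschitz in each variable.*

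*Proof.* First suppose that the $f_B$ are $C^2$ and that $H$ is positive definite on $X$. If there are several blocks, some block $B$ meets the others in a single variable $t$. Write $f=a(x,t)+r(t,y)$ with $a=f_B$. Let $q_a(x,t)$ be the Schur complement of $a_{xx}$ in $\nabla^2a$, and let $q_r(t,y)$ be that of $r_{yy}$ in $\nabla^2r$. These are scalars. Their sum is a Schur complement of $H$, so it is positive.

Choose $c$ with $c''(t)=\min_xq_a(x,t)$. Then $\varphi_B=a-c$ is convex and $r+c$ has a positive definite Hessian. Add $c$ to another block containing $t$ and continue by induction.

Next, shift linear terms so that, for each variable $v$, at most one of the numbers $\partial_v\varphi_B(0)$ is nonzero. Each is then at most 1 in absolute value. Along the $v$-axis, the derivatives $\partial_v\varphi_B$ are nondecreasing and sum to $\partial_vf$, so each varies by at most 2. No other block containing $v$ shares a second variable with $B$. Hence changing the other variables of $B$ changes $\partial_v\varphi_B$ by the same amount as $\partial_vf$, which is at most 2. Thus $|\partial_v\varphi_B|\le5$.

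In general, convolve $f$ with a smooth product kernel of width $\tau$, add $\tau\|x\|^2$, and divide by $1+2\tau$. The preceding argument applies to the result. Normalize the additive constants, let $\tau\to0$, and use the Arzelà–Ascoli theorem. ∎

For a set $C$ of blocks, let $V(C)$ be the set of its variables. The *boundary* $\partial C$ consists of the variables of $V(C)$ that also belong to a block outside $C$. The other variables of $V(C)$ are *interior*. We call a nonempty set $C$ a *cluster* if $C\cup V(C)$ is connected in $T$ and $|\partial C|\le2$.

LEMMA 2.2. *There is a rooted tree of fewer than $2n$ clusters, with root $\mathcal B$ and with $d\le2\log_2n+2$ levels, such that the following hold for every cluster $C$ in it.*

*(i) The children of $C$, together with at most one further block called its core block, partition $C$. There are at most $\max(b,5)$ children.*

*(ii) At most $b$ interior variables of $C$ are interior to no child.*

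*(iii) If a child has two boundary variables, at least one of them lies in $\partial C$.*

*Proof.* We split $C$ at a node $o$ of its subtree of $T$. If $|\partial C|=2$, we require $o$ to lie on the path joining the two boundary variables. The components left by deleting $o$ that contain blocks are called branches.

If $o$ is a block, it is the core block, and the branches are the children. If $o$ is a variable, the children are unions of branches, and a branch containing a variable of $\partial C$ forms a child by itself. In both cases each child has one variable of attachment, and at most one other boundary variable, which lies in $\partial C$. This gives (ii) and (iii).

Let $o^*$ be a centroid, so that each of its branches has at most $|C|/2$ blocks. Split at $o^*$ if that is allowed. If $o^*$ is a variable, combine the branches without boundary variables into at most three groups by repeatedly merging the two smallest. Every child then has at most $|C|/2$ blocks.

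If $o^*$ is not allowed, split at the nearest node of the path and make the branch containing $o^*$ one child. When splitting at a variable, put the remaining branches without boundary variables into one group. The child containing $o^*$ has one boundary variable, so it is halved at its own split. The other children have at most $|C|/2$ blocks in total.

Sizes are therefore halved every two levels. Each block is a core block once, and a cluster without a core block has at least two children. This bounds the number of clusters. ∎

Let $h(C)$ be the height of $C$ in this tree, with leaves at height 1 and the root at height $d$. Given $0<\varepsilon\le1/2$, put $\Lambda=\log_2(n/\varepsilon)$ and

$$\beta=\frac1{4d},\qquad \gamma=\frac1{8d^2},\qquad \omega=\frac{\beta\gamma}2,\qquad \lambda_h=1-\frac h{2d},$$

$$\rho=\frac{\varepsilon}{4n},\qquad \zeta=\frac{\varepsilon}{16n\,4^d},\qquad K=5n,\qquad \delta=\frac{\zeta}{4K}.$$

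We use the two grids

$$\Gamma=\big(\{0\}\cup\{\pm\delta(1+\omega)^j:j\ge0\}\big)\cap[-20,20],\qquad \Sigma=\gamma Z\cap[-4,4].$$

Their sizes are $O(d^3\Lambda)$ and $O(d^2)$. If $\delta\le|t|\le10$, then $t$ is a convex combination of two points of $\Gamma$ within $\omega|t|$ of $t$.

Each iteration has a center $\bar x\in(1-\rho)X$. Within the iteration we move the origin to $\bar x$, so that the cube becomes $\Omega=X-\bar x$, with

$$[-\rho,\rho]^n\subset\Omega\subset[-2,2]^n.$$

We also write $\Omega$ for its coordinate projections. To *clip* a vector means to project it onto $\Omega$.

Subtract constants so that $\varphi_B(0)=0$ in these coordinates, and put $\varphi_C=\sum_{B\in C}\varphi_B$. On $\Omega$, the function $\varphi_C$ is $K$-Lipschitz in each variable, $|\varphi_C|\le20n$, and

$$\varphi_C(au+cz)\le a\varphi_C(u)+c\varphi_C(z)\qquad(a,c\ge0,\ a+c\le1). \tag{2.1}$$

Given boundary values $p\in\Omega$ and a subspace $S$ of vectors on the interior variables of $C$, define the *local problem*

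$$W_C(S,p)=\min\{\varphi_C(p,v):v\in S\cap\Omega\}. \tag{2.2}$$

The feasible set does not depend on $p$. Hence $W_C(S,\cdot)$ is convex and $K$-Lipschitz in each variable. To *solve* (2.2) means to find a feasible point within $\zeta/2$ of the minimum. As a function of the interior variables, $f$ differs from $\varphi_C$ by a constant, so $g$ supplies subgradients for (2.2).

Suppose that a subspace $S_I$ has been chosen for each child $I$ of $C$. Let $R_C$ be the direct sum of these subspaces and the coordinate directions of the variables in Lemma 2.2(ii). For any $y\in\Omega$ on $V(C)$, optimizing the interior of each child separately gives

$$W_C(R_C,y_{\partial C})\le\varphi_{\rm core}(y)+\sum_{I\text{ child of }C}W_I(S_I,y_{\partial I}). \tag{2.3}$$

The first term is absent if $C$ has no core block.

The *table* of $C$ holds one vector on $V(C)$ for each choice of boundary values in $\Gamma^{\partial C}\cap\Omega$. The entries are computed by repeating the following correction.

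ALGORITHM 2.1. *Given a cluster $C$, the tables of its proper descendants, and $u\in\Omega$ on $V(C)$:*

1. *For each proper descendant $I$, in order of increasing height:*
   - *(a) Form $R_I$.*
   - *(b) If $\partial I=\{l,r\}$ has two elements, named in either order, solve the local problem over $R_I$ for each of the boundary values*
   $$(p_l,p_r)=\operatorname{clip}(su_l,\ su_r+t),\qquad s\in\Sigma,\ t\in\Gamma. \tag{2.4}$$
   - *(c) Let $S_I$ be the span of the interior parts of these solutions and of the table entries of $I$.*
2. *Solve the local problem for $C$ over $R_C$ with boundary values $u_{\partial C}$. Return the resulting vector $u^+$ on $V(C)$.*

ALGORITHM 2.2. *Set $x^0=0$. For $k=0,\dots,\lceil\log_2(2n/\varepsilon)\rceil-1$:*

1. *Take $\bar x=(1-\rho)x^k$ as the center.*
2. *For each cluster $C$, in order of increasing height, and each $p\in\Gamma^{\partial C}\cap\Omega$, start with $u=(p,0)$. Replace $u$ by $u^+$ a total of $J=\lceil\log_4(40n/\zeta)\rceil$ times, and store the result in the table of $C$.*
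3. *The root has no boundary, so its table has one entry $u$. Set $x^{k+1}=\bar x+u$.*

We now count the evaluations.

LEMMA 2.3. *If $\dim S\le D$, a local problem can be solved with $O(D\Lambda^2)$ gradient evaluations. It can also be solved with $O(D^2\Lambda^2)$ gradient evaluations and $|V(C)|(D\Lambda)^{O(1)}$ arithmetic operations. No function values are needed.*

*Proof.* Let $P=S\cap\Omega$. The objective varies by at most $2n$ on $P$. Within $S$, the set $P$ contains a ball of radius $\rho$ and lies in a ball of radius $2\sqrt n$. If $v^*$ is a minimizer, every point of

$$P'=v^*+\frac{\zeta}{8n}(P-v^*)$$

is within $\zeta/4$ of the minimum.

Apply the center of gravity method or the ellipsoid method [10]. A step reduces the localizing volume by a factor $1-1/e$ in the first case [7] and $1-c/D$ in the second, where $c>0$ is an absolute constant. A zero projected subgradient identifies a minimizer. Otherwise, after $O(D\Lambda)$ or $O(D^2\Lambda)$ steps respectively, a subgradient cut has removed a point of $P'$. The feasible point at which that cut was made is within $\zeta/4$ of the minimum.

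To select a good point without function values, go through the feasible trial points while keeping an incumbent. At each stage, replace the incumbent by an approximate minimizer on the segment joining it to the next trial point. Bisection on the sign of the directional subgradient, with $O(\Lambda)$ evaluations per segment, makes the total loss at most $\zeta/4$.

For the ellipsoid method, forming an orthonormal basis of $S$, testing the bounds and performing the updates take the stated number of operations. ∎

LEMMA 2.4. *Algorithm 2.2 can be carried out with $O(bd^{19}\Lambda^9)$ gradient evaluations. It can also be carried out with $O(b^2d^{25}\Lambda^{11})$ gradient evaluations and $n(b\Lambda)^{O(1)}$ real arithmetic operations, including square roots.*

*Proof.* Clusters of equal height share no block, and an interior variable of one belongs to no other. If their boundary values agree on shared variables, one evaluation of $g$ therefore serves one step of all their local problems. Call such a family of local problems a *batch*.

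For clusters of equal height, join the two boundary variables of each cluster that has two. The resulting graph is a forest, since its edges correspond to edge-disjoint paths in $T$. Give the boundary variables colors $\chi(v)\in\{0,1\}$ so that joined variables have different colors.

In step 2 of Algorithm 2.2, process all clusters of one height together. For each $(p_0,p_1)\in\Gamma^2$, give the boundary variable $v$ the clipped value $p_{\chi(v)}$. This covers all the table entries. The vectors $u$ of the different clusters agree on shared variables, and Algorithm 2.1 preserves this agreement.

Inside these calls, process together all descendants of one height, using the coloring for that height. In (2.4), take $l$ to have color 0. For fixed $(s,t)$, the value assigned to $v$ is then $\operatorname{clip}(su_v+t\chi(v))$, which depends only on $v$. These problems again form a batch.

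There are $O(\Lambda)$ iterations, so the number of batches is

$$O\big(\Lambda\cdot d\,|\Gamma|^2\cdot J\cdot d\,|\Sigma||\Gamma|\big)=O(d^{13}\Lambda^5).$$

Also $\dim S_I\le|\Gamma|^2+|\Sigma||\Gamma|$, so $\dim R_I=O(bd^6\Lambda^2)$ by Lemma 2.2. Finally, $\sum|V(I)|<2n$ in each batch, and the cluster tree can be built in $O(nd)$ operations. Lemma 2.3 gives both claims. ∎

## 3. Global convergence results

Let $N(C)$ be the number of descendants of $C$, including $C$ itself, and put

$$E_C=N(C)\,4^{h(C)}\zeta .$$

Each child $I$ satisfies $E_I+\zeta\le2N(I)4^{h(C)-1}\zeta$. Consequently

$$\sum_{I\text{ child of }C}(E_I+\zeta)\le\tfrac12E_C-2\zeta. \tag{3.1}$$

Call the table of $C$ *accurate* if each of its entries $u$ satisfies

$$\varphi_C(u)\le\lambda_{h(C)}\varphi_C(z)+E_C\quad\text{for all }z\in\Omega\text{ with }\lambda_{h(C)}z_{\partial C}=u_{\partial C}. \tag{3.2}$$

Thus an entry is compared only with vectors that have been shrunk toward the center. The shrinkage increases with the height, which leaves room for rounding.

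For the next three lemmas, fix a cluster $C$ of height $h$ and vectors $u,z\in\Omega$ on $V(C)$ with $u_{\partial C}=\lambda_hz_{\partial C}$. Put $M_v=\max(|u_v|,|z_v|)$. A proper descendant $I$ of $C$ is *thin* if it has two boundary variables $l,r$ and

$$|u_lz_r-u_rz_l|<\beta M_lM_r. \tag{3.3}$$

In that case $M_l,M_r>0$. A proper descendant is *exposed* if all clusters strictly between it and $C$ are thin. Its *depth* is its distance from $C$ in the cluster tree, and is less than $d$. In particular, the children of $C$ are exposed and have depth 1.

LEMMA 3.1. *If $I$ is exposed and thin, with depth $j$, then both of its boundary variables satisfy*

$$|u_v|\ge(\tfrac12-j\beta)M_v\ge\tfrac14M_v .$$

*Proof.* On $\partial C$ we have $|u_v|\ge M_v/2$, since $1/2\le\lambda_h\le1$. By Lemma 2.2(iii), one boundary variable of $I$, say $l$, lies on the boundary of its parent. By induction, $|u_l|\ge(\frac12-(j-1)\beta)M_l$.

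If $|u_r|=M_r$, there is nothing more to prove. Otherwise $|z_r|=M_r$, and (3.3) gives

$$|u_r|M_l\ge|u_rz_l|\ge|u_l|M_r-\beta M_lM_r\ge(\tfrac12-j\beta)M_lM_r.\qquad∎$$

We consider mixtures $au+cz$ whose coefficients lie in the squares

$$Q_j=\{(a,c):|a-\beta|\le j\gamma,\ |c-(1-\beta)\lambda_h|\le j\gamma\},\qquad 0\le j\le d.$$

Since $d\gamma=1/(8d)$, all these pairs satisfy

$$a>0,\qquad c>0,\qquad a+c\le\lambda_h+\frac1{8d}+\frac1{4d}\le\lambda_{h-1}\le1. \tag{3.4}$$

In particular, the mixtures lie in $\Omega$.

LEMMA 3.2. *Let $I$ be exposed, with depth $j$. Every $(a,c)\in Q_{j-1}$ is a convex combination of pairs $(a',c')\in Q_j$ for which $y'=a'u+c'z$ has the following property.*

*(i) If $I$ is not thin, then for each $v\in\partial I$ either $y'_v\in\Gamma$ or $|y'_v|<\delta$.*

*(ii) If $I$ is thin, then $y'_l=su_l$ and $y'_r=su_r+t$, where $s\in\Sigma$ and either $t\in\Gamma$ or $|t|<\delta$.*

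*Proof.* Put $y=au+cz$. By (3.4), $|y_v|\le M_v\le2$.

(i) Suppose first that at most one boundary variable $v$ has $M_v>0$. Any other boundary coordinate is zero in every mixture. If there is no such $v$, or if $|y_v|<\delta$, keep $(a,c)$. Otherwise multiply $(a,c)$ by each of the two factors in $[1-\omega,1+\omega]$ that carry $y_v$ to its neighboring grid points.

Now suppose that there are two boundary variables and $M_l,M_r>0$. Round each coordinate with $|y_v|\ge\delta$ to its two neighboring grid points, and leave smaller coordinates unchanged. This writes $(y_l,y_r)$ as a convex combination of at most four points $(y'_l,y'_r)$ with $|y'_v-y_v|\le\omega M_v$. For each of them, solve

$$\begin{bmatrix}u_l/M_l&z_l/M_l\\u_r/M_r&z_r/M_r\end{bmatrix}
\begin{bmatrix}a'-a\\c'-c\end{bmatrix}=
\begin{bmatrix}(y'_l-y_l)/M_l\\(y'_r-y_r)/M_r\end{bmatrix}.$$

The entries of the matrix are at most 1 in absolute value. Its determinant is at least $\beta$ in absolute value, because (3.3) fails. Cramer's rule gives $|a'-a|,|c'-c|\le2\omega/\beta=\gamma$. By linearity, $(a,c)$ is the same convex combination of the pairs $(a',c')$.

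(ii) By Lemma 3.1, $u_l\ne0$ and $|z_l/u_l|\le4$, whichever boundary variable is named $l$. Every mixture has boundary values $(su_l,su_r+t)$ with

$$s=a+c\,\frac{z_l}{u_l},\qquad t=c\Big(z_r-\frac{z_l}{u_l}u_r\Big).$$

Throughout $Q_j$ we have $|s|\le4$ and $|t|\le10$.

If $|t|\ge\delta$, first replace $c$ by the two values, within $\omega$ of $c$, that carry $t$ to its neighboring grid points. For each resulting value of $c$, replace $a$ by the two values, within $\gamma$ of $a$, that carry $s$ to its neighboring multiples of $\gamma$. The second step does not change $t$. Each step expresses the old pair as a convex combination of the new ones. ∎

LEMMA 3.3. *If the tables of all proper descendants of $C$ are accurate, the output of Algorithm 2.1 satisfies*

$$\varphi_C(u^+)-\lambda_h\varphi_C(z)\le\beta\big(\varphi_C(u)-\lambda_h\varphi_C(z)\big)+\tfrac12E_C. \tag{3.5}$$

*Proof.* We claim that every exposed $I$, of depth $j$, satisfies

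$$W_I\big(S_I,(au+cz)_{\partial I}\big)\le a\varphi_I(u)+c\varphi_I(z)+E_I+\zeta\qquad\text{for }(a,c)\in Q_{j-1}. \tag{3.6}$$

We use induction on $h(I)$. The left side of (3.6) is convex in $(a,c)$ and the right side is affine. It therefore suffices to prove the inequality at the pairs $(a',c')$ of Lemma 3.2. Let $y'=a'u+c'z$.

Suppose that $I$ is not thin, and put $\lambda=\lambda_{h(I)}\ge\lambda_{h-1}$. Let $y''$ be the restriction of $y'$ to $V(I)$, with boundary coordinates of absolute value less than $\delta$ replaced by zero. Then $y''_{\partial I}$ indexes an entry of the table of $I$.

By (3.4), $y'/\lambda$ is a convex combination of $u$, $z$ and $0$. Since $\Omega$ is a box containing $0$, the vector $y''/\lambda$ also lies in $\Omega$. Accuracy of the table, the Lipschitz bound and (2.1) give

$$\begin{aligned}
W_I(S_I,y'_{\partial I})&\le W_I(S_I,y''_{\partial I})+2K\delta\\
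&\le\lambda\varphi_I(y''/\lambda)+E_I+2K\delta\\
&\le\lambda\varphi_I(y'/\lambda)+E_I+4K\delta\\
&\le a'\varphi_I(u)+c'\varphi_I(z)+E_I+\zeta .
\end{aligned}$$

Suppose instead that $I$ is thin. Since $y'\in\Omega$, some pair $p$ in (2.4) agrees with $y'_{\partial I}$ in coordinate $l$ and differs from it by at most $\delta$ in coordinate $r$. The space $S_I$ contains the interior part of the solution computed for $p$. Hence

$$W_I(S_I,y'_{\partial I})\le W_I(R_I,p)+\tfrac12\zeta+K\delta\le W_I(R_I,y'_{\partial I})+\zeta .$$

The children of $I$, if any, are exposed and have depth $j+1$, so (3.6) holds for them at $(a',c')\in Q_j$. Apply (2.3), use (2.1) for the core block, and sum the errors by (3.1). This gives

$$W_I(R_I,y'_{\partial I})\le a'\varphi_I(u)+c'\varphi_I(z)+\tfrac12E_I,$$

and (3.6) follows.

Finally, take $y=\beta u+(1-\beta)\lambda_hz$. Its coefficients form the single point of $Q_0$, and $y_{\partial C}=u_{\partial C}$. By (2.3), (2.1), (3.6) and (3.1),

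$$W_C(R_C,u_{\partial C})\le\beta\varphi_C(u)+(1-\beta)\lambda_h\varphi_C(z)+\tfrac12E_C-2\zeta .$$

Since $\varphi_C(u^+)$ exceeds the left side by at most $\zeta/2$, we obtain (3.5). ∎

THEOREM 3.4. *Let $\mathcal B$ be a known block tree whose blocks have at most $b$ variables, let $f$ be admissible for $\mathcal B$, and let $0<\varepsilon\le1/2$. In exact arithmetic, Algorithm 2.2 returns $x\in X$ with*

$$f(x)\le\min_Xf+\varepsilon$$

*after $O(b\log^{19}n\,\log^9(n/\varepsilon))$ evaluations of $g$. If the ellipsoid method is used for the local problems, it needs $O(b^2\log^{25}n\,\log^{11}(n/\varepsilon))$ evaluations and $n(b\log(n/\varepsilon))^{O(1)}$ further arithmetic operations.*

*Proof.* We first show by induction on the height that all tables are accurate. Consider the computation of one entry for $C$, and fix $z$ as in (3.2). Initially $\varphi_C(u)-\lambda_h\varphi_C(z)\le40n$. The boundary values of $u$ never change, so Lemma 3.3 applies to each of the $J$ corrections. Since $\beta\le1/4$, the final vector satisfies

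$$\varphi_C(u)-\lambda_h\varphi_C(z)\le40n\,4^{-J}+\frac{E_C}{2(1-\beta)}\le\zeta+\tfrac23E_C\le E_C .$$

The last step uses $E_C\ge4\zeta$.

Let $x^*$ minimize $f$ on $X$, and put $f^*=f(x^*)$. At the root, $\lambda_d=1/2$ and $E_{\mathcal B}\le2n4^d\zeta=\varepsilon/8$. Taking $z=x^*-\bar x$ in (3.2) gives

$$f(x^{k+1})-f(\bar x)\le\tfrac12\big(f^*-f(\bar x)\big)+\varepsilon/8 .$$

Also $f(\bar x)\le f(x^k)+n\rho=f(x^k)+\varepsilon/4$. Therefore

$$f(x^{k+1})-f^*\le\tfrac12\big(f(x^k)-f^*\big)+\varepsilon/4 .$$

Since $f(x^0)-f^*\le n$, the final error is at most $\varepsilon$. The costs are those of Lemma 2.4, with $d=O(\log n)$. ∎

For the unconstrained problem we obtain the following.

COROLLARY 3.5. *Let $f$ be $C^2$ on $R^n$, with $\mu I\preceq H(x)\preceq LI$ for known constants $0<\mu\le L$, and put $\kappa=L/\mu$. Suppose that every biconnected component of the known sparsity graph has at most $b$ vertices, where $b\ge2$. From any $x^0$ and for $0<\varepsilon\le1/2$, a point with*

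$$f(x)-f^*\le\varepsilon\big(f(x^0)-f^*\big)$$

*can be found with $O(b\log^{19}n\,\log^9(n\kappa/\varepsilon))$ gradient evaluations.*

*Proof.* We may assume $g(x^0)\ne0$. The minimizer is within $R=\|g(x^0)\|/\mu$ of $x^0$. On the cube of half-width $2R$ about $x^0$, the gradient is bounded by $G=3\kappa\sqrt n\,\|g(x^0)\|$. Thus $f(x^0+Rx)/(GR)$ is admissible.

Since $f(x^0)-f^*\ge\|g(x^0)\|^2/(2L)$, we have $GR\le6\kappa^2\sqrt n\,(f(x^0)-f^*)$. Apply Theorem 3.4 with accuracy $\varepsilon/(6\kappa^2\sqrt n)$. ∎

The factor $b$ in Theorem 3.4 cannot be removed, by a classical argument of Nemirovski and Yudin [10]. Let $B$ be a block with $b$ variables, and take $f(x)=\max_{i\in B}s_ix_i$, with signs $s_i$ chosen as the queries arrive. At each query $x$, choose an unassigned index with largest $|x_i|$ and give it a sign with $s_ix_i=|x_i|$. Answer with a maximal assigned term. This answer remains a subgradient however the other signs are chosen.

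After fewer than $b$ queries, a remaining sign can be chosen so that $f\ge0$ at the output, while $\min_Xf=-1$. So (1.3) is optimal among deterministic methods for admissible functions, up to the logarithmic factors.

## 4. A modification for bordered structures

A periodic tridiagonal pattern, or a tridiagonal pattern with a few dense rows and columns, has a large biconnected component. It becomes a tree when a few variables are fixed. These variables can be handled by an outer cutting plane method, at the price of a logarithmic dependence on smoothness.

THEOREM 4.1. *Let $f(a,y)$, with $a\in R^k$, $k\ge1$, and $y\in R^n$, be convex and 1-Lipschitz in each variable on an open cube containing $[-1,1]^{k+n}$. Let its gradient be Lipschitz with a known constant $L\ge1$. Suppose that every $f(a,\cdot)$ is admissible for one known block tree with blocks of size at most $b$. Then, for $0<\varepsilon\le1/2$, an $\varepsilon$-minimizer on $[-1,1]^{k+n}$ can be found with*

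$$kb\,\big(\log((n+k)L/\varepsilon)\big)^{O(1)}$$

*gradient evaluations.*

*Proof.* Put $\tau=\varepsilon/(16nL)$. Given $a$, use Theorem 3.4 to find $y=y(a)$ that minimizes $f(a,\cdot)$ on $X$ to within $\tau\varepsilon/8$. Write $g(a,y)=(g_a,g_y)$. For every $y'\in X$,

$$-\tau\varepsilon/8\le f\big(a,y+\tau(y'-y)\big)-f(a,y)\le\tau g_y^T(y'-y)+2nL\tau^2 .$$

Hence $g_y^T(y'-y)\ge-\varepsilon/4$. By convexity, the function $F(a')=\min_{y'\in X}f(a',y')$ satisfies

$$F(a')\ge f(a,y(a))-\varepsilon/4\qquad\text{whenever } g_a^T(a'-a)\ge0. \tag{4.1}$$

Apply the center of gravity method on $[-1,1]^k$ with these cuts. If $g_a=0$, then (4.1) shows that we may stop. Otherwise, $F$ is convex and varies by at most $2k$, so the volume argument of Lemma 2.3 applies. Within $O(k\log(k/\varepsilon))$ steps, a point $a'$ with $F(a')\le\min F+\varepsilon/4$ is cut off. By (4.1), one of the trial points $(a,y(a))$ is then within $\varepsilon/2$ of the minimum. The segment searches of Lemma 2.3 produce a point within $\varepsilon$. ∎

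## 5. Concluding remarks

For convex functions with the arrow, tridiagonal and tadpole patterns considered in [9], sparsity saves gradient evaluations throughout the minimization. Polylogarithmically many evaluations suffice, although the method never estimates the Hessian and never sees a convex decomposition of $f$.

We have not tried to reduce the exponents in (1.3), and we make no claim of practical efficiency. The proof uses twice that blocks meet in single variables. In Lemma 2.1 the Schur complements are scalars, so a least one exists. In Lemma 3.2 there are only two boundary values to round with the two coefficients of the mixture. The argument therefore does not cover five-diagonal or wider band matrices, and we do not know whether a polylogarithmic bound holds for them when only the full gradient is available.
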